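# A short proof of exact second-order cone programming relaxation for minimax separable quadratic problems with a convex epigraphical set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Jeyakumar and Li: if a minimax separable quadratic program is feasible and bounded below, and its epigraphical set is closed and convex, then its minimum is attained and equals the value of its second-order cone programming (SOCP) relaxation. The proof uses one scalar identity and the fact that a closed convex set is an intersection of half-spaces. Weak duality, exactness, and attainment all follow from one equivalence, and no matrix inequality is needed. By a separate elementary argument, we show that for separable quadratic data a convex epigraphical set is always closed. The closedness assumption can therefore be dropped.

**Key words.** minimax quadratic programs, separable quadratic functions, second-order cone programming, hidden convexity

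**AMS subject classifications.** 90C26, 90C47, 90C20

## 1. Introduction

A nonconvex quadratic program can have the same value as a tractable conic program when a suitable image set of its data is convex. If the Hessians are simultaneously diagonalizable, second-order cones can take the place of the semidefinite cone [2, 5, 9].

We consider the model problem

$$
(P)\qquad \inf_{x\in\mathbb R^n}\ \max_{1\le i\le p} f_i(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,q,
$$

with

$$
f_i(x)=\tfrac12x^TU\Sigma_iU^Tx+a_i^Tx+\alpha_i,\qquad
g_j(x)=\tfrac12x^TU\Lambda_jU^Tx+b_j^Tx+\beta_j .
$$

Here $U$ is orthogonal, $\Sigma_i=\operatorname{diag}(\sigma_i^1,\dots,\sigma_i^n)$, $\Lambda_j=\operatorname{diag}(\mu_j^1,\dots,\mu_j^n)$, $a_i,b_j\in\mathbb R^n$, and $\alpha_i,\beta_j\in\mathbb R$. For $\delta$ in the simplex $\Delta_p=\{\delta\in\mathbb R^p_+:\sum_i\delta_i=1\}$ and $\lambda\in\mathbb R^q_+$, write

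$$
d_l=\sum_{i}\delta_i\sigma_i^l+\sum_{j}\lambda_j\mu_j^l,\qquad
v=U^T\Big(\sum_{i}\delta_ia_i+\sum_{j}\lambda_jb_j\Big),\qquad
c=\sum_{i}\delta_i\alpha_i+\sum_{j}\lambda_j\beta_j .
$$

With these abbreviations, the relaxation introduced by Jeyakumar and Li [5] is

$$
\begin{aligned}
(SOCP)\qquad \sup_{\mu\in\mathbb R,\ \delta\in\Delta_p,\ \lambda\in\mathbb R^q_+,\ s\in\mathbb R^n}\quad &\mu\\
\text{s.t.}\quad &\textstyle\sum_{l=1}^n s_l\le 2(c-\mu),\\
&d_l\ge0,\quad s_l\ge0,\quad \|(2v_l,\,s_l-d_l)\|\le s_l+d_l,\quad l=1,\dots,n.
\end{aligned}
$$

Their main result [5, Theorem 2.1] concerns problems with a finite optimal value. It states that $\min(P)=\sup(SOCP)$ whenever the epigraphical set (Definition 2.1 below) is closed and convex. Their proof first establishes exactness of a semidefinite relaxation. It passes between the two relaxations by two Schur complement arguments, each treating the vanishing $d_l$ separately, and it obtains attainment from a minimizing sequence. The same passage through Schur complements is used in the later work [10, Proposition 2.6].

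Our proof identifies the feasible triples $(\delta,\lambda,\mu)$ of (SOCP) directly with the normalized linear inequalities that hold on the epigraphical set. Restricting these inequalities to one line gives the whole theorem.

The ingredients of this proof are known, and the simplification lies in how they are combined. Describing Lagrangian duality by half-spaces containing an image set is classical [3, 6]; see [4] for a general criterion for zero duality gap with attainment. Minimizing a separable polynomial one coordinate at a time is standard (see, e.g., [1, Lemma 2.1]), as is the identification of nonnegative univariate quadratics with a second-order cone. Ben-Tal and den Hertog [2] derived conic quadratic formulations of simultaneously diagonalizable problems with one or two constraints.

We also strengthen the theorem by showing that convexity of the epigraphical set implies its closedness. The closedness property behind this can be deduced from the work of Luo and Zhang [7] on convex quadratic systems, but we prove it directly. To our knowledge, the redundancy of the closedness assumption in [5] has not been noted before.

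Section 2 contains the complete proof of the theorem of Jeyakumar and Li. Section 3, which that proof does not use, removes the closedness assumption. Section 4 concludes.

## 2. SOCP relaxations and valid inequalities

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_p=(1,\dots,1)\in\mathbb R^p$, $f=(f_1,\dots,f_p)$, $g=(g_1,\dots,g_q)$, and $\sup\emptyset=-\infty$. A linear inequality is *valid* for a set if it holds at every point of that set. The only result we quote is the separation theorem, in the following form [8, Theorem 11.5]: *a point belongs to a closed convex subset of a Euclidean space if and only if it satisfies every nonstrict linear inequality valid for that set.*

**Lemma 2.1 (meaning of the SOCP constraints).** *Let $\delta\in\Delta_p$, $\lambda\in\mathbb R^q_+$, and $\mu\in\mathbb R$. The constraints of (SOCP) hold for some $s\in\mathbb R^n$ if and only if*

$$
\delta^Tf(x)+\lambda^Tg(x)\ge\mu\quad\text{for all }x\in\mathbb R^n. \tag{2.1}
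$$

*Proof.* Put $m_l=\inf_{\tau\in\mathbb R}(d_l\tau^2+2v_l\tau)\in[-\infty,0]$. Since

$$
2\big(\delta^Tf(U\xi)+\lambda^Tg(U\xi)\big)=2c+\sum_{l=1}^n(d_l\xi_l^2+2v_l\xi_l)
$$

and the $\xi_l$ vary independently, (2.1) says that $\sum_l(-m_l)\le2(c-\mu)$.

In the identity

$$
\frac{2(d_l\tau^2+2v_l\tau+s_l)}{1+\tau^2}
=(s_l+d_l)+2v_l\,\frac{2\tau}{1+\tau^2}+(s_l-d_l)\,\frac{1-\tau^2}{1+\tau^2}, \tag{2.2}
$$

the vector $(2\tau,1-\tau^2)/(1+\tau^2)$ runs over the unit circle less one point. So the infimum of (2.2) over $\tau$ is $s_l+d_l-\|(2v_l,s_l-d_l)\|$. The $l$th norm constraint therefore says that $d_l\tau^2+2v_l\tau+s_l\ge0$ for all $\tau$, that is, $s_l\ge-m_l$. It also implies $d_l,s_l\ge0$, because it gives $|s_l-d_l|\le s_l+d_l$. Hence a feasible $s$ exists exactly when $\sum_l(-m_l)\le2(c-\mu)$. ∎

**Definition 2.1 (epigraphical set [5]).** The epigraphical set of (P) is

$$
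E=\{(f(x),g(x)):x\in\mathbb R^n\}+\mathbb R^{p+q}_+ .
$$

**Theorem 2.1 (exact SOCP relaxation; Jeyakumar and Li).** *Suppose that (P) is feasible and that $E$ is closed and convex. Then $\inf(P)=\sup(SOCP)$. If $\inf(P)>-\infty$, the infimum is attained, so that $\min(P)=\sup(SOCP)$.*

*Proof.* A linear function is bounded below on an orthant only if its coefficients are nonnegative. So the inequality $\delta^Ty+\lambda^Tz\ge\mu$ is valid for $E$ if and only if $\delta\ge0$, $\lambda\ge0$, and (2.1) holds.

Fix $t\in\mathbb R$ and test the point $(y,z)=(te_p,0)$ against the valid inequalities. Those with $\delta=0$ are satisfied, since (2.1) at a feasible $x$ gives $\mu\le0$. The others can be scaled so that $\delta\in\Delta_p$, and they then read $t\ge\mu$. By Lemma 2.1, the numbers $\mu$ arising in this way are exactly the feasible values of (SOCP). As $E$ is closed and convex, we obtain

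$$
(te_p,0)\in E\iff t\ge\sup(SOCP). \tag{2.3}
$$

The left side says that some feasible $x$ has $\max_if_i(x)\le t$. Taking the infimum of such $t$ gives $\inf(P)=\sup(SOCP)$. If this value is finite, choosing $t=\sup(SOCP)$ in (2.3) gives a minimizer. ∎

*Remark 2.1 (comparison with the original proof).* The scalar argument of Lemma 2.1 replaces the semidefinite relaxation, the block congruences, and both Schur complement arguments of [5]. It never divides by $d_l$, so vanishing coefficients need no special treatment. The equivalence (2.3) replaces three separate arguments: weak duality [5, Lemma 2.1], the construction of $\epsilon$-optimal multipliers, and the limit argument for attainment.

*Remark 2.2 (the standing assumptions).* In [5], $\inf(P)>-\infty$ is assumed throughout, and feasibility is used in the proof and is implicit in the notation $\min(P)$. Thus Theorem 2.1 is the full statement of [5, Theorem 2.1]. Feasibility cannot be omitted. For $n=p=q=1$, $f_1(x)=x$, and $g_1(x)=1$, the set $E=\mathbb R\times[1,\infty)$ is closed and convex and $\inf(P)=+\infty$. However, (2.1) never holds, so $\sup(SOCP)=-\infty$.

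## 3. Closedness of convex epigraphical sets

In this section, we show that separability makes one hypothesis of Theorem 2.1 superfluous. We use the standard lifting of a square $u^2$ to a variable $w\ge u^2$, as in [2, 9]. The convex hull of $E$ is denoted by $\operatorname{co}E$.

**Proposition 3.1 (closedness of the convex hull).** *For every problem of the form (P), the set $\operatorname{co}E$ is closed.*

*Proof. Step 1: Lifting.* Let $N=n+p+q$. The points of $E$ are the vectors

$$
(f(U\xi),g(U\xi))+(\eta_1^2,\dots,\eta_{p+q}^2),\qquad u=(\xi,\eta)\in\mathbb R^N .
$$

This expression is affine in the numbers $u_l$ and $u_l^2$. Thus $E=T(\Gamma)$ for an affine map $T$, where

$$
\Gamma=\{(u,w)\in\mathbb R^{N}\times\mathbb R^N:w_l=u_l^2\text{ for all }l\}.
$$

The set $K=\{(u,w):w_l\ge u_l^2\text{ for all }l\}$ is convex and contains $\Gamma$. Each $(u,w)\in K$ is the midpoint of the two points of $\Gamma$ lying over $u\pm h$, where $h_l=\sqrt{w_l-u_l^2}$. Hence $K=\operatorname{co}\Gamma$ and $\operatorname{co}E=T(K)$.

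*Step 2: Correcting a sequence.* Let $\zeta^k=(u^k,w^k)\in K$ and $T(\zeta^k)\to b$. We must show that $b\in T(K)$. Pass to a subsequence along which each of the $2N$ coordinates either converges or tends to $\pm\infty$.

Let $S\zeta=r$ be the linear system consisting of $T(\zeta)=b$ and, for each convergent coordinate, the equation fixing that coordinate at its limit. Then $S\zeta^k\to r$, so $r$ lies in the range of $S$, which is closed. Let $R$ be a linear right inverse of $S$ on its range, and put

$$
\tilde\zeta^k=(\tilde u^k,\tilde w^k)=\zeta^k+R(r-S\zeta^k).
$$

Then $S\tilde\zeta^k=r$ and $\tilde\zeta^k-\zeta^k\to0$.

If $u_l^k$ converges to $\bar u_l$, then $\tilde u_l^k=\bar u_l$, while $\tilde w_l^k$ either equals the finite limit $\lim_k w_l^k\ge\bar u_l^2$ or tends to $+\infty$. So there is $k_0$ such that

$$
\tilde w_l^k\ge(\tilde u_l^k)^2\quad\text{for all }k\ge k_0\text{ and all }l\text{ for which }u_l^k\text{ converges}. \tag{3.1}
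$$

*Step 3: Taking a midpoint.* For $k\ge k_0$, let $(\hat u^k,\hat w^k)=\frac12(\tilde\zeta^{k_0}+\tilde\zeta^k)$. This point is mapped to $b$ by $T$, and by convexity it satisfies the inequalities in (3.1). For each remaining $l$, we have $|u_l^k|\to\infty$ and

$$
\hat u_l^k=\tfrac12u_l^k+O(1),\qquad \hat w_l^k=\tfrac12w_l^k+O(1).
$$

Since $w_l^k\ge(u_l^k)^2$, it follows that

$$
\hat w_l^k-(\hat u_l^k)^2\ge\tfrac14(u_l^k)^2-O(|u_l^k|)\to+\infty .
$$

Thus $(\hat u^k,\hat w^k)\in K$ for large $k$, and $b\in T(K)$. ∎

**Theorem 3.1 (exact SOCP relaxation under convexity alone).** *Suppose that (P) is feasible, $\inf(P)>-\infty$, and $E$ is convex. Then $\min(P)=\sup(SOCP)$.*

*Proof.* By Proposition 3.1, $E=\operatorname{co}E$ is closed, so Theorem 2.1 applies. ∎

Theorem 3.1 may seem to conflict with [5, Example 2.3], where $E$ is not closed and the relaxation is not exact. In that example, however, convexity fails too.

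*Example 3.1 (the nonclosed set of [5] is nonconvex).* Let $f_1(x)=x_1x_2$, $f_2(x)=x_2$, and $g_1(x)=x_1$. The points $x=(1,-2)$ and $x=(-1,0)$ show that $(-2,-2,1)$ and $(0,0,-1)$ lie in $E$. Their midpoint $(-1,-1,0)$ does not, because $x_2\le-1$ and $x_1\le0$ force $x_1x_2\ge0$.

A classical example of nonattainment shows that the results of this section do not extend to arbitrary quadratic data.

*Example 3.2 (failure without separability).* Let $f_1(x)=x_1^2$ and $g_1(x)=1-x_1x_2$. Then

$$
E=\big((0,\infty)\times\mathbb R\big)\cup\big(\{0\}\times[1,\infty)\big),
$$

which is convex but not closed. The infimum of $f_1$ subject to $g_1\le0$ is $0$ and is not attained.

## 4. Conclusion

The constraints of (SOCP) describe the normalized valid inequalities of the epigraphical set. For a feasible problem whose epigraphical set is closed and convex, this yields the equivalence (2.3), and with it the theorem of Jeyakumar and Li. For the separable problems (P), convexity of that set already implies closedness. Hence, when the optimal value is finite, convexity is the only property that has to be checked to obtain exactness and a minimizer.
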